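\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\umax}{u_{\mathrm M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rmax}{\overline{\rho}}
\newcommand{\rmin}{\underline{\rho}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf The fuel cost of impulsive Lyapunov damping in conservative linear systems, with application to spacecraft rendezvous}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent hybrid controller for spacecraft rendezvous sizes each impulse so as to minimize a quadratic Lyapunov function, with no reference to fuel. We ask when such a damping law can nevertheless be timed to waste no fuel. We consider controllable linear systems whose free motion conserves a positive definite quadratic function, with saturated impulses, a dwell time and a free final time. Timing can bring the fuel arbitrarily close to its infimum, from every initial state, if and only if the system is, up to redundant thrusters, an orthogonal sum of single-thruster blocks of four types. Three of these types are the subsystems of the rendezvous controller. For nonresonant oscillators sharing one thruster we compute the worst-case loss factor exactly, and it is always below $\sqrt2$. Lowering the gain of the law from $1$ to $1/N$, where $N$ is the state dimension, removes the loss for every system in the class, and no larger gain does.
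\end{abstract}

\section{Introduction}
Propellant limits the life of a servicing spacecraft, and small platforms have little computing power with which to save it. Impulsive guidance has accordingly developed along two lines.

The first line optimizes. Minimum-fuel impulsive control of a linear system is a convex problem \cite{Neustadt}, and time-free transfers near a circular orbit have long been understood \cite{Edelbaum}. Fast solvers based on reachable sets are available \cite{Koenig} and now handle several bounded actuators \cite{Hunter}. The switching structure of one-orbit bounded-thrust optima for the in-plane Hill--Clohessy--Wiltshire (HCW) model is described in \cite{Inci}. In these works the size of the control is an outcome of the optimization.

The second line builds feedback laws with stability or invariance guarantees \cite{Brentari,Sanchez,Breeden}. A particularly simple design, in the hybrid framework of \cite{Goebel}, is due to Seuret, Vazquez and Zaccarian \cite{SVZ}. They split the HCW dynamics into three subsystems, each with a quadratic function that is constant in free motion. Each of their impulses is the admissible one that makes this function smallest, and a trigger decides when to fire. Consumption is discussed in \cite{SVZ} only through simulations.

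This paper asks how much fuel is lost by sizing the impulses in this way, if the firing times are chosen as well as possible. For each of the three subsystems of \cite{SVZ}, taken with its own thruster, nothing is lost. We prove that this is exceptional: among conservative linear systems, only one further building block has the property. We also quantify the loss for nonresonant oscillators and show that a smaller gain always removes it. To our knowledge the question has not been studied. The feedback laws of \cite{Brentari} trade consumption against complexity and are compared in simulation, and the feedback of \cite{Ovseevich} for nonresonant oscillators is asymptotically optimal for time rather than fuel.

Several ingredients are known in other fields. An unsaturated damping impulse is a projection step, as in matching pursuit \cite{Mallat}, although here the steps need not be chosen greedily. Our two largest blocks are copies of the symmetric and of the general real $2\times2$ matrices, with fuel as the nuclear norm. Their losslessness thus reflects the singular value decomposition, whose analogues for other norms are studied in \cite{Derksen}. Our converse concerns faces of convex hulls of torus orbits \cite{Smilansky,Sanyal}, and the short edges built in Lemma~\ref{lem:torus} are relatives of those of the symmetric moment curve \cite{Barvinok}.

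Section~\ref{sec:problem} states the problem and Section~\ref{sec:feedback} constructs a hybrid trigger. Section~\ref{sec:single} treats one thruster, and Section~\ref{sec:combined} proves the classification for any number of thrusters. Section~\ref{sec:hcw} returns to rendezvous, and Section~\ref{sec:concl} concludes.

\section{Problem Statement}\label{sec:problem}

\subsection{Model and damping law}
We consider a state $\xi\in\mathbb R^N$ and $m$ two-sided thrusters,
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot\xi&=A\xi &&\text{in free motion},\\
\xi^+&=\xi+b_iu,\quad |u|\le\umax, &&\text{when thruster $i$ fires},
\end{aligned}
\end{equation}
with $b_i\ne0$ and $\umax\in(0,\infty]$. Throughout, we assume that $(A,[b_1\cdots b_m])$ is controllable, and we fix a conserved function
\[
V(\xi)=\xi^\top P\xi,\qquad P\succ0,\qquad A^\top P+PA=0 .
\]
Inner products, orthogonality and the norm $\|\xi\|=\sqrt{V(\xi)}$ always refer to $P$. The \emph{damping law} with gain $\gamma\in(0,1]$ is
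\begin{equation}\label{eq:law}
u=\kappa_i(\xi):=-\sat\big(\gamma\ip{b_i}{\xi}/\|b_i\|^2\big),
\end{equation}
where $\sat$ clips to $[-\umax,\umax]$. For $\gamma=1$ this is the admissible impulse that minimizes $V(\xi^+)$.

\subsection{Control objectives}
Fix a dwell time $T>0$. A \emph{maneuver} is a finite or infinite sequence of impulses, at nonnegative times at least $T$ apart, along which $\xi(t)\to0$. Its \emph{fuel} is $\sum_k|u_k|$. We compare:
\begin{itemize}
\item $J(\xi)$, the infimum of the fuel over all maneuvers from $\xi$;
\item $J_\gamma(\xi)$, the infimum over the maneuvers whose impulses obey \eqref{eq:law}, the times and the thrusters remaining free.
\end{itemize}
The law is \emph{lossless} if $J_\gamma=J$ on $\mathbb R^N$. If it is not, then no trigger, however elaborate, makes it fuel-optimal.

\subsection{Rotating frame}
The closure $\mathbb G$ of $\{e^{At}:t\in\mathbb R\}$ is a compact abelian group of isometries. The sets $\{e^{At}:t\ge t_0\}$ and $\{e^{-At}:t\ge t_0\}$ are dense in it for every $t_0$. Put
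\[
O_i=\pm\mathbb Gb_i,\qquad O=\textstyle\bigcup_iO_i,\qquad K=\conv O .
\]
Two orbits $O_i$ are either equal or disjoint. By controllability, $K$ is a symmetric convex body.

The variable $\eta=e^{-At}\xi$ is constant in free motion. An impulse of size $s=|u|$ reads $\eta^+=\eta-sg$ with $g=\pm e^{-At}b_i\in O$. Under \eqref{eq:law},
\[
s=\sigma(\eta,g):=\sat\big(\gamma\ip{\eta}{g}/\|g\|^2\big)\ge0 .
\]
Since $s\|g\|^2\le\ip\eta g$, a damping impulse satisfies
\begin{equation}\label{eq:decrease}
\|\eta^+\|^2\le\|\eta\|^2-s\ip\eta g .
\end{equation}
Item (a) below is the free-time form of a classical description of the minimum fuel \cite{Neustadt}.

\begin{lemma}\label{lem:norm}
(a) $J$ is the norm with unit ball $K$. Every $\eta$ can be written as $\sum_{k=1}^N\lambda_kg_k$ with $g_k\in O$, $\lambda_k\ge0$ and $\sum_k\lambda_k=J(\eta)$.

(b) If $g_k\in O$, $\eta_{k+1}=\eta_k-\sigma(\eta_k,g_k)g_k$ and $\eta_k\to0$, then $J_\gamma(\eta_0)\le\sum_k|\sigma(\eta_k,g_k)|$.
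\end{lemma}

\begin{proof}
There is $c>0$ with $\max_{g\in O}\ip\eta g\ge2c\|\eta\|$ for all $\eta$. By density, after any given time one can fire with $\ip\eta g\ge c\|\eta\|$, and then \eqref{eq:decrease} gives $\|\eta^+\|\le\|\eta\|-cs/2$. Repeating this uses at most $2\|\eta\|/c$ fuel. The sizes tend to zero, hence so does $\eta$. A small residual can therefore be removed by damping impulses at a small cost.

For (b), approximate finitely many of the $g_k$ at admissible times, use the continuity of $\sigma$, and remove the residual.

For (a), a maneuver gives $\eta=\sum_ks_kg_k$, so its fuel is at least the norm of $\eta$ defined by $K$. Carath\'eodory's theorem, in a supporting hyperplane of $K$, gives a decomposition with $N$ terms whose coefficients add up to that norm. Split the terms into pieces of size at most $\umax$ and approximate as before.
\end{proof}

\subsection{Modal coordinates}
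On the controllable subspace $E_i=\operatorname{span}O_i$, the map $A$ is skew and cyclic. Its eigenvalues $\pm\ii\omega_j$, with $0\le\omega_1<\dots<\omega_\ell$, are therefore simple. Hence $E_i$ has coordinates $z_1,\dots,z_\ell$ in which
\begin{equation}\label{eq:modal}
\dot z_j=\ii\omega_jz_j,\quad z_j^+=z_j+u,\quad V=\|b_i\|^2\sum_jp_j|z_j|^2 .
\end{equation}
The \emph{shares} $p_j$ are positive and add up to $1$. The coordinate $z_j$ is complex (an oscillator), except that $z_1$ is real (an integrator) when $\omega_1=0$.

Thruster $i$ is \emph{nonresonant} if its nonzero frequencies are linearly independent over $\mathbb Q$. By Kronecker's theorem, $O_i$ is then the set where all $|z_j|=1$. The thruster is \emph{elementary} if \eqref{eq:modal} is one of the following:
\begin{enumerate}
\item one integrator;
\item one oscillator;
\item one integrator and one oscillator, with $p_1=p_2$;
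\item two oscillators, with $\omega_1/\omega_2\notin\mathbb Q$ and $p_1=p_2$.
\end{enumerate}

\section{Hybrid feedback with near-minimal fuel}\label{sec:feedback}
We fire when the damping impulse is not too small and lowers $J$ by nearly its own cost. Fix $\varepsilon\in(0,1)$ and use, as in \cite{SVZ}, a timer $\tau\in[0,2]$. Let $\mathcal D_i$ be the set of $(\xi,\tau)$ with $\tau\ge1$ and
\begin{subequations}\label{eq:trigger}
\begin{align}
J(\xi+b_i\kappa_i(\xi))&\le J(\xi)-(1-\varepsilon)|\kappa_i(\xi)|,\label{eq:trigA}\\
2NJ(\xi)\,|\ip{b_i}\xi|&\ge V(\xi).\label{eq:trigB}
\end{align}
\end{subequations}
Let $\mathcal C$ be the closure of the complement of $\bigcup_i\mathcal D_i$ in $\mathbb R^N\times[0,2]$. The closed loop is
\begin{equation}\label{eq:loop}
\begin{aligned}
&\dot\xi=A\xi,\quad \dot\tau=\min\{1,2-\tau\}/T, &&(\xi,\tau)\in\mathcal C,\\
&\xi^+=\xi+b_i\kappa_i(\xi),\quad \tau^+=0, &&(\xi,\tau)\in\mathcal D_i .
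\end{aligned}
\end{equation}
Its sets are closed and its maps continuous, so it satisfies the hybrid basic conditions \cite[As.~6.5]{Goebel}. The trigger works under the following property.

\smallskip\noindent
\textbf{(S)} For every $\eta\ne0$ there is $g\in O$ such that, with $s=\sigma(\eta,g)$,
\[
\ip\eta g\ge\frac{V(\eta)}{NJ(\eta)},\qquad J(\eta-sg)=J(\eta)-s .
\]

\begin{theorem}\label{thm:feedback}
(a) If (S) holds, then $\{0\}\times[0,2]$ is globally asymptotically stable for \eqref{eq:loop}, and every solution from $\xi_0$ uses at most $J(\xi_0)/(1-\varepsilon)$ fuel. In particular, the law is lossless.

(b) Property (S) holds whenever $\gamma\le1/N$.

(c) For each $N\ge2$ and $\gamma\in(1/N,1]$, there are a system \eqref{eq:plant} of dimension $N$ and a conserved $V$ for which the law is not lossless.
\end{theorem}

\begin{proof}
(a) The function $V$ is constant along flows and does not increase at jumps, by \eqref{eq:decrease}. This gives stability. Maximal solutions are complete, and their jumps are at least $T$ apart. Since $K$ is $\mathbb G$-invariant, $J$ is constant along flows, so \eqref{eq:trigA} gives the fuel bound.

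Suppose that $V$ does not tend to zero along a maximal solution. By \eqref{eq:trigB} its impulses are bounded away from zero, so there are finitely many. After the last one, $\xi(t)=e^{At}\eta$ with $\eta\ne0$. Take $g$ from (S) and $Q\in\mathbb G$ with $Qg=\pm b_i$. Both inequalities \eqref{eq:trigger} are strict at $Q\eta$, and $\xi(t)$ comes arbitrarily close to $Q\eta$ at arbitrarily large times, when $\tau>1$. The solution thus flows into the relative interior of $\mathcal D_i$, which is disjoint from $\mathcal C$. This contradiction proves attractivity. Letting $\varepsilon\to0$ gives $J_\gamma=J$.

(b) Decompose $\eta$ as in Lemma~\ref{lem:norm}(a). Since $\|\eta\|^2=\sum_k\lambda_k\ip\eta{g_k}$, some $k$ satisfies
\[
\lambda_k\ip\eta{g_k}\ge\frac{\|\eta\|^2}{N}\ge\frac{\ip\eta{g_k}^2}{N\|g_k\|^2}.
\]
As $\lambda_k\le J(\eta)$, the first requirement of (S) follows. Moreover $0<s\le\lambda_k$ for $s=\sigma(\eta,g_k)$. Subtracting $s$ from $\lambda_k$ gives $J(\eta-sg_k)\le J(\eta)-s$. The triangle inequality gives the reverse bound.

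(c) Let $A=0$, let $b_1,\dots,b_N$ be the standard basis, and let $P=(1-\delta)\mathbf 1\mathbf 1^\top+\delta I$. Then $J$ is the $\ell_1$ norm. From $\xi=\lambda\mathbf 1$, with $\lambda,\delta>0$ small, every first impulse has size $s=\gamma\lambda(N-(N-1)\delta)>\lambda$. Hence
\[
J_\gamma(\xi)\ge s+(N-1)\lambda+(s-\lambda)>N\lambda=J(\xi).
\]
\end{proof}

\section{Damping with one thruster}\label{sec:single}

\subsection{An obstruction to losslessness}
This subsection holds for any $m$. An \emph{exposed face} of $K$ is a set $F=\{q\in K:f(q)=1\}$, where $f$ is linear and $\max_Kf=1$. We call $F$ \emph{acute} if it has more than one point and $\ip gh>0$ for all $g,h\in F$.

\begin{lemma}\label{lem:face}
(a) Let $F$ be an exposed face and $\eta$ a positive multiple of a point of $F$. If $J_\gamma(\eta)=J(\eta)$, then there is $g\in O\cap F$ such that $s=\sigma(\eta,g)$ satisfies
\[
J(\eta-sg)=f(\eta-sg)=J(\eta)-s .
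\]
(b) If $J_1=J$, then $K$ has no acute exposed face.
\end{lemma}

\begin{proof}
(a) For $0<\delta<J(\eta)$, take a damping maneuver with fuel at most $J(\eta)+\delta^2$. Since $\eta=\sum_ks_kg_k$ and $f(\eta)=J(\eta)$,
\[
\textstyle\sum_ks_k(1-f(g_k))\le\delta^2 .
\]
The impulses with $f(g_k)\le1-\delta$ thus use at most $\delta$ fuel. So there is a first impulse $(s_\delta,g_\delta)$ with $f(g_\delta)>1-\delta$, and it is applied at a state $\eta_\delta$ with $J(\eta_\delta-\eta)\le\delta$. The fuel is at least $s_\delta+J(\eta_\delta-s_\delta g_\delta)$. Along a sequence $\delta\to0$ we have $g_\delta\to g\in O\cap F$ and $s_\delta\to s$. Therefore
\[
J(\eta)\ge s+J(\eta-sg)\ge s+f(\eta-sg)=J(\eta).
\]

(b) Let $F$ be acute. It contains a segment, whereas $O$ lies on finitely many spheres, so there is $q\in F\setminus O$. Apply (a) to $\eta=\lambda q$, with $\lambda$ small enough to avoid saturation. Then $\eta-sg$ is orthogonal to $g$. It is also a nonnegative multiple of a point of $F$, because $J$ and $f$ agree on it. Acuteness forces $\eta=sg$. Hence $q=g\in O$, a contradiction.
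\end{proof}

\subsection{Nonresonant modes}
Let $m=1$, with a nonresonant thruster, and scale $V$ so that $\|b_1\|=1$. Write $\rho_j=|z_j|$, $\rmax=\max_j\rho_j$, $\rmin=\min_j\rho_j$ and $p=\min_jp_j$. The body $K$ is $\{\rmax\le1\}$, so $J=\rmax$. Define
\begin{equation}\label{eq:W}
W=\max\Big\{\rmax,\ \sqrt{2V-\rmin^2}\Big\}.
\end{equation}

\begin{theorem}\label{thm:exact}
Consider one nonresonant thruster with $\ell\ge2$ modes.

(a) The law is lossless if and only if $\gamma\le\frac1{2(1-p)}$, and in that case (S) holds.

(b) If all modes are oscillators, then $J_1\le W$, with equality when $\|\xi\|\le\umax$. Moreover,
\[
\sup_{\xi\ne0}\frac{J_1(\xi)}{J(\xi)}=\sqrt{2(1-p)} .
\]
\end{theorem}

\begin{proof}
(a) For $\eta\ne0$, take the \emph{aligned} direction $g_j=z_j/\rho_j$, with $g_j=1$ if $\rho_j=0$. Then
\begin{equation}\label{eq:aligned}
\ip\eta g=\sum_jp_j\rho_j\ge\frac{V(\eta)}{J(\eta)},\quad J(\eta-sg)=\max_j|\rho_j-s| .
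\end{equation}
Since $p\le\frac12$,
\[
\ip\eta g\le(1-p)\rmax+p\rmin\le(1-p)(\rmax+\rmin).
\]
If $\gamma(1-p)\le\frac12$, then $s\le(\rmax+\rmin)/2$, so $J(\eta-sg)=\rmax-s$. Thus (S) holds and Theorem~\ref{thm:feedback} applies.

Conversely, let $\gamma(1-p)>\frac12$ and $p_{j_0}=p$. Take $z_{j_0}=0$ and $z_j=\lambda$ for $j\ne j_0$, with $\lambda>0$ small. Let $F$ be the exposed face on which $z_j=1$ for all $j\ne j_0$. Every $g\in O\cap F$ gives $s=\gamma(1-p)\lambda>\lambda/2$. Looking at mode $j_0$, we get $J(\eta-sg)\ge s>\lambda-s$. By Lemma~\ref{lem:face}(a), $J_\gamma(\eta)>J(\eta)$.

(b) \emph{Lower bound.} If $\|\xi\|\le\umax$, no impulse is clipped, so $V=V^++s^2$ at each impulse. Also $\rho_j\ge|\rho_j^+-s|$. For every $j$, this yields
\[
2V-\rho_j^2\le2V^+-(\rho_j^+)^2+2s\rho_j^++s^2\le(W^++s)^2 .
\]
Together with $\rmax\le\rmax^++s$, we obtain $W\le W^++s$. Summing along a maneuver gives $J_1\ge W$.

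\emph{Upper bound.} Put $\lambda=(W+\rmin)/2$ and $\mu=(W-\rmin)/2$. Since $\lambda-\mu\le\rho_j\le\lambda+\mu$, we can write $z_j=\lambda g_j+\mu h_j$ with $|g_j|=|h_j|=1$. If $\mu=0$, choose $h=-g$. Then $g,h\in O$ and
\[
2\lambda\mu\ip gh=V-\tfrac12(W^2+\rmin^2)\le0,
\]
so $c:=-\ip gh\in[0,1]$.

Now fire repeatedly along whichever of $g,h$ has the larger current coefficient. If this is $g$, the size is $s=\sat(\lambda-c\mu)\in[0,\lambda]$, and $\lambda$ is replaced by $\lambda-s$. The coefficients stay nonnegative, so the total fuel is at most $W$ and the sizes tend to zero. Since $\|\eta\|^2\le W(\lambda-c\mu)$ when $\lambda\ge\mu$, and symmetrically, we have $\eta\to0$. Lemma~\ref{lem:norm}(b) gives $J_1\le W$.

Finally,
\[
2V-\rmin^2\le2(1-p)\rmax^2-(1-2p)\rmin^2\le2(1-p)\rmax^2,
\]
with equality at the state used in the converse of (a).
\end{proof}

\begin{remark}\label{rem:integrator}
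If mode $1$ is an integrator, the lower bound in (b) is unchanged. The upper bound holds at every state with $\rho_1\in\{\rmin,W\}$, because $g_1$ and $h_1$ can then be chosen in $\{\pm1\}$.
\end{remark}

\subsection{Resonant modes}
We now show that resonances produce acute faces. The results of this subsection hold for any $m$.

A \emph{contact set} of a compact set $S$ is obtained from $S$ by passing finitely many times (possibly zero) to the set of maximizers of a linear functional. We call $S$ \emph{obtuse} if $\ip gh\le0$ for each of its two-point contact sets $\{g,h\}$. Contact sets of an obtuse set are obtuse.

Let $X$ be the set of extreme points of $K$. It is contained in $O$ and invariant under $\pm\mathbb G$. It is therefore a union of orbits $O_i$, and is compact.

\begin{lemma}\label{lem:obtuse}
If $J_1=J$, then $X$ is obtuse.
\end{lemma}

\begin{proof}
Let $X=S_0\supset\dots\supset S_d=\{g,h\}$, where $S_k$ is the set of maximizers of $f_k$ on $S_{k-1}$, and suppose that $\ip gh>0$. Choose disjoint open sets $U\ni g$ and $U'\ni h$ such that all inner products within $U\cup U'$ are positive.

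Call a continuous family of linear functionals $\varphi_\theta$, $\theta\in[-1,1]$, \emph{adapted} to $S$ if its maximizers on $S$ lie in $U\cup U'$ for all $\theta$, in $U$ for $\theta=1$, and in $U'$ for $\theta=-1$. The family $\theta\ip{g-h}{\cdot}$ is adapted to $S_d$. If $\varphi_\theta$ is adapted to $S_k$, then $\varphi_\theta+Lf_k$ is adapted to $S_{k-1}$ for large $L$. Indeed, as $L\to\infty$ and $\theta\to\theta_0$, every limit of maximizers lies in $S_k$ and maximizes $\varphi_{\theta_0}$ there. By induction, some family is adapted to $X$.

The parameters $\theta$ with a maximizer in $U$, and those with a maximizer in $U'$, form two nonempty closed sets covering $[-1,1]$. Some $\theta$ belongs to both. The corresponding functional is nonzero, since $-g\in X\setminus(U\cup U')$. It exposes an acute face, contrary to Lemma~\ref{lem:face}(b).
\end{proof}

\begin{lemma}\label{lem:split}
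Let $S$ be an obtuse subset of a sphere centered at $0$. If $S$ is the disjoint union of nonempty compact sets $S'$ and $S''$, then $\ip gh\le0$ for all $g\in S'$ and $h\in S''$.
\end{lemma}

\begin{proof}
Let $(g,h)$ maximize the inner product on $S'\times S''$. The maximizers of $\ip{g+h}{\cdot}$ on $S$ are exactly $g$ and $h$.
\end{proof}

In the coordinates \eqref{eq:modal}, $O_i$ is a closed subgroup of the unit torus $\mathbb T^\ell\subset\mathbb C^\ell$. After scaling, $\ip gh=\sum_jp_j\operatorname{Re}(g_j\bar h_j)$. A \emph{coordinate character} is one of the maps $g\mapsto g_j$ or $g\mapsto\bar g_j$. For such a character $\psi$, the function $|1-\psi|^2=2-2\operatorname{Re}\psi$ is the restriction of an affine function.

\begin{lemma}\label{lem:torus}
Let $H$ be an obtuse closed subgroup of $\mathbb T^\ell$.

(a) The identity component $H^0$ is obtuse.

(b) Let $\psi_1,\dots,\psi_a$, with $a\ge2$, be coordinate characters, repetitions allowed. Suppose that a one-parameter subgroup $h(t)$ of $H$ satisfies $\psi_k(h(t))=e^{\ii\nu_kt}$ with all $\nu_k>0$. Then $\psi_1\cdots\psi_a$ does not agree on $H$ with any coordinate character.

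(c) If $H$ is a circle, parametrized injectively by $h(t)=(e^{\ii k_jt})_j$ for $t\in\mathbb R/2\pi\mathbb Z$, then all $k_j\in\{0,\pm1\}$.
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:split}, $\ip qh\le0$ for $q\in H\setminus H^0$ and $h\in H^0$. Let $c$ be the Haar mean of $H^0$. The functional $\ip c\cdot$ equals $\|c\|^2$ on $H^0$ and is nonpositive on $H\setminus H^0$. So if $c\ne0$, then $H^0$ is a contact set of $H$.

If $c=0$, each functional $\ip q\cdot$ above is nonpositive with zero mean on $H^0$, so $q\perp H^0$. A functional that is not constant on $H^0$ has a positive maximum there. Represented by a vector in $\operatorname{span}H^0$, it vanishes on $H\setminus H^0$. Thus every contact set of $H^0$, other than the connected set $H^0$ itself, is a contact set of $H$.

(b) Suppose that $\chi=\psi_1\cdots\psi_a$ on $H$, with $\chi$ a coordinate character. Put $\nu=\sum_k\nu_k$ and, for $\delta\ge0$,
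\[
\phi_\delta=\sum_k\frac{|1-\psi_k|^2}{\nu_k}-\Big(\frac1\nu+\delta\Big)|1-\chi|^2 .
\]
The set $M_\delta$ of minimizers of $\phi_\delta$ on $H$ is a contact set. By the triangle and Cauchy--Schwarz inequalities,
\[
|1-\chi|^2\le\Big(\sum_k|1-\psi_k|\Big)^2\le\nu\sum_k\frac{|1-\psi_k|^2}{\nu_k},
\]
so $\phi_0\ge0$. Equality on the right makes the numbers $|1-\psi_k|$ all zero or all nonzero. In the second case the left inequality is strict, because $\psi_1$ cannot lie strictly between $1$ and $\psi_1\psi_2$ on a chord of the unit circle. Hence the zero set of $\phi_0$ is the subgroup $Z$ on which all $\psi_k=1$.

For $\delta>0$ we have $\phi_\delta(h(t))=-\delta\nu^2t^2+O(t^4)$, so $\min\phi_\delta<0$. On $M_\delta$ it follows that $\chi\ne1$ and $\phi_0\le4\delta$. By compactness, $M_\delta$ lies in any given neighborhood of $Z$ when $\delta$ is small. Then $\chi$ is close to $1$ on $M_\delta$, so $\operatorname{Im}\chi\ne0$ there, and its sign splits $M_\delta$ into two compact sets.

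The set $M_\delta$ is invariant under multiplication by $Z$ and under inversion. It therefore contains a point $g$ close to the identity, together with $g^{-1}$. These lie in different parts, and $\ip g{g^{-1}}>0$. This contradicts Lemma~\ref{lem:split}.

(c) Let $\Omega$ be the set of nonzero values of $|k_j|$, and let $\mu_k=\sum_{|k_j|=k}p_j$. For $k\in\Omega$, the $k$ points $h(2\pi l/k)$ are the maximizers of $\cos kt$, so they form a contact set. By Lemma~\ref{lem:split},
\[
1\ge\sum_{l=0}^{k-1}\ip{h(0)}{h(2\pi l/k)}=k\sum_{j:\,k\mid k_j}p_j\ge k(\mu_0+\mu_k).
\]
Dividing by $k$ and summing gives $\sum_{k\in\Omega}1/k\ge1$.

Let $k_*=\min\Omega$. No two elements $k'<k''$ of $\Omega$ are congruent modulo $k_*$, since $k''=k'+k_*+\dots+k_*$ would contradict (b). Hence $|\Omega|\le k_*$, and
\[
1\le\textstyle\sum_{k\in\Omega}1/k\le|\Omega|/k_*\le1 .
\]
Equality forces $\Omega=\{k_*\}$ and $k_*=1$.
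\end{proof}

\begin{proposition}\label{prop:nonres}
If $O_i$ is obtuse, then thruster $i$ is nonresonant.
\end{proposition}

\begin{proof}
Let $(\omega_j)_{j\in B}$ be a maximal rationally independent subfamily of the frequencies. Write $\omega_k=\sum_{j\in B}c_{kj}\omega_j$ with $c_{kj}\in\mathbb Q$. By Kronecker's theorem, the one-parameter subgroups of $O_i$ are the curves $(e^{\ii\nu_kt})_k$ with $\nu_k=\sum_{j\in B}c_{kj}\nu_j$ and $(\nu_j)_{j\in B}$ arbitrary.

Fix $j\in B$. The subgroup of $O_i$ on which $g_l=1$ for all $l\in B\setminus\{j\}$ is a contact set of dimension one. By Lemma~\ref{lem:torus}(a), its identity component is an obtuse circle. On it, coordinate $k$ turns $c_{kj}$ times as fast as coordinate $j$. Lemma~\ref{lem:torus}(c) gives $c_{kj}\in\{0,\pm1\}$.

Suppose that $\omega_k>0$ for some $k\notin B$. Since the frequencies are distinct, at least two of the $c_{kj}$ are nonzero. On the identity component of $O_i$, which is obtuse, $g_k=\prod_{j\in B}g_j^{c_{kj}}$. The choice $\nu_j=c_{kj}$ gives each nontrivial factor the frequency $1$. This contradicts Lemma~\ref{lem:torus}(b).
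\end{proof}

\section{Combined thrusters}\label{sec:combined}
We can now prove the main result. The thrusters may have different strengths and may act on the same modes.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:problem}, the damping law with $\gamma=1$ is lossless if and only if there is a set $I$ of thrusters such that:
\begin{itemize}
\item[(i)] $\mathbb R^N$ is the orthogonal direct sum of the $E_i$, $i\in I$;
\item[(ii)] every thruster in $I$ is elementary;
\item[(iii)] every other thruster is redundant, meaning that its vector lies in $\conv\bigcup_{i\in I}O_i$.
\end{itemize}
In that case (S) holds, so Theorem~\ref{thm:feedback}(a) applies to \eqref{eq:loop}.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Write $\eta=\sum_{i\in I}\eta_i\ne0$ with $\eta_i\in E_i$. By (i) and (iii), $V(\eta)=\sum_iV(\eta_i)$ and $J(\eta)=\sum_iJ(\eta_i)$. Some $\eta_i\ne0$ thus has $V(\eta_i)/J(\eta_i)\ge V(\eta)/J(\eta)$. Take the aligned direction in that block. By (ii), the impulse has size at most $\sum_jp_j\rho_j=(\rmax+\rmin)/2$. Then \eqref{eq:aligned}, whose inequality $\ip\eta g\ge V/J$ is unaffected by scaling $V$, gives (S).

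\emph{Necessity.} Let $J_1=J$, so that $X$ is obtuse by Lemma~\ref{lem:obtuse}. Let $I$ contain one index for each orbit in $X$. Since $K=\conv X$, item (iii) holds and the $E_i$, $i\in I$, span $\mathbb R^N$.

Say that a vector $a$ \emph{exposes} $g$ if $g$ is the only maximizer of $\ip a\cdot$ on $X$. By Straszewicz's theorem \cite[Thm.~18.6]{Rockafellar}, exposed points are dense in $X$. Each orbit is open in $X$, so by invariance every point of $X$ is exposed.

\emph{Step 1.} Suppose that $a$ exposes $g\in O_i$, and that $g$ maximizes $\ip d\cdot$ on $O_i$ but not on $X$. We claim that there are $t>0$ and $q\in X\setminus O_i$ such that $g$ and $q$ both maximize $\ip{a+td}\cdot$ on $X$, and $\ip gq\le0$.

For all $t\ge0$, the only maximizer on $O_i$ is $g$. Take the first $t$ at which a point of the compact set $X\setminus O_i$ ties with $g$. The maximizers then form a contact set $\{g\}\cup S'$, with $S'\subset X\setminus O_i$ compact and nonempty. The map
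\[
\Pi(q)=(q-g)/\ip a{g-q}
\]
is continuous on $S'$. It is injective because no three extreme points are collinear. Choose $q\in S'$ such that $e=\Pi(q)$ has maximal norm. For $q'\in S'\setminus\{q\}$ we have $\ip e{\Pi(q')}<\|e\|^2$, that is,
\[
\ip{e+\|e\|^2a}{q'-g}<0 .
\]
The left side vanishes at $q'=q$. So $\{g,q\}$ is a contact set of $X$, which proves the claim.

\emph{Step 2.} Every $g\in X$ maximizes $\ip g\cdot$ on $X$. Otherwise, apply Step~1 with $d=g$. Both $\ip a{q-g}$ and $\ip g{q-g}$ are then negative, so $q$ cannot tie with $g$.

\emph{Step 3.} Suppose that distinct orbits $O_i,O_l\subset X$ are not orthogonal, with $\|b_i\|\le\|b_l\|$. Let $(g,h)$ maximize the inner product on $O_i\times O_l$, so that $0<\ip gh<\|h\|^2$. Let $a_0$ expose $g$. By Step~2, $a=a_0+Lg$ exposes $g$ for every $L>0$. Apply Step~1 with $d=h$. Since $\ip h{q-h}\le0$ by Step~2,
\[
0\le\ip{a_0+Lg+th}{q-h}\le\ip{a_0}{q-h}-L\ip gh .
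\]
This fails for large $L$, as $X$ is bounded. Item (i) follows.

\emph{Step 4.} Let $i\in I$. A functional represented by a nonzero vector of $E_i$ has a positive maximum on $O_i$ and vanishes on $X\setminus O_i$. So the contact sets of $O_i$, other than the symmetric set $O_i$ itself, are contact sets of $X$. Thus $O_i$ is obtuse, and thruster $i$ is nonresonant by Proposition~\ref{prop:nonres}.

If $\ell\ge2$, the functional $\sum_{l\ne j}\operatorname{Re}z_l$, extended by zero on $E_i^\perp$, exposes a face of $K$ on which only $z_j$ varies. Inner products on this face are at least $\|b_i\|^2(1-2p_j)$. By Lemma~\ref{lem:face}(b), $p_j\ge\frac12$ for every $j$. Hence $\ell=2$ and $p_1=p_2$, which proves (ii).
\end{proof}

\section{Application to rendezvous}\label{sec:hcw}

\subsection{The three subsystems}
Let $r$ and $v$ be the relative position and velocity in the HCW model, with radial, along-track and normal components indexed by $x,y,z$. Let $n$ be the orbital rate. The in-plane coordinates of \cite{SVZ} are
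\begin{align*}
x&=-3r_x-2v_y/n, & y&=v_x,\\
\alpha&=r_y-2v_x/n, & \beta&=-6nr_x-3v_y .
\end{align*}
In free motion,
\[
\dot x=y,\quad \dot y=-n^2x,\quad \dot\alpha=\beta,\quad \dot\beta=0,\quad \ddot r_z=-n^2r_z .
\]
An impulse $v^+=v+u$ adds $(-2u_y/n,\,u_x,\,-2u_x/n,\,-3u_y)$ to $(x,y,\alpha,\beta)$. The closed-loop jump maps of \cite{SVZ} are instances of \eqref{eq:law} with $\gamma=1$:
\begin{itemize}
\item $u_y=\sat(\beta/3)$, for $V=\beta^2$ and $z_1=-\beta/3$;
\item $u_z=-\sat(v_z)$, for $V=n^2r_z^2+v_z^2$ and $z_1=v_z+\ii nr_z$;
\item $u_x=\sat(n\alpha/4-y/2)$ on $\{\beta=0\}$, for $V=n^2x^2+y^2+n^2\alpha^2/4$, $z_1=-n\alpha/2$ and $z_2=y+\ii nx$.
\end{itemize}
These are the elementary types 1, 2 and 3. By Theorem~\ref{thm:main}, each law is lossless for its own subsystem and thruster. Moreover, $n^2/4$ is the only weight on $\alpha^2$ with this property. The cost of any other weight is as follows.

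\begin{proposition}
Consider the third subsystem with $\umax=\infty$ and $V=n^2x^2+y^2+wn^2\alpha^2/4$, where $w>0$. Then
\[
\sup_{\xi\ne0}\frac{J_1(\xi)}{J(\xi)}=
\begin{cases}\sqrt{2/(1+w)}, & w\le1,\\ 2w/(1+w), & w\ge1.\end{cases}
\]
\end{proposition}

\begin{proof}
The shares are $p_1=w/(1+w)$ and $p_2=1/(1+w)$. We use Remark~\ref{rem:integrator}. If $\rho_1\le\rho_2$, then
\[
J_1^2=\max\{\rho_2^2,\ 2p_2\rho_2^2+(2p_1-1)\rho_1^2\}.
\]
This equals $J^2$ when $w\ge1$. When $w\le1$ it is at most $2p_2J^2$, with equality at $\rho_1=0$.

If $\rho_1>\rho_2$ and $w\le1$, then $W=\rho_1$, so $J_1=J$.

If $\rho_1>\rho_2$ and $w>1$, the aligned impulse costs $p_1\rho_1+p_2\rho_2$. It leaves $\rho_1^+=p_2(\rho_1-\rho_2)$ and $\rho_2^+=p_1(\rho_1-\rho_2)$, a state covered by the first case. The total is $2p_1\rho_1-(p_1-p_2)\rho_2\le2p_1J$. When $\rho_2=0$, every first impulse has this size and leaves these amplitudes, so $J_1=2p_1J$.
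\end{proof}

\begin{remark}
The radial trigger printed in \cite{SVZ} requires $q_\alpha(y-n\alpha/2)\ge0$, where $q_\alpha=\pm1$ changes only at jumps. From $x=y=0$, $\alpha>0$ and $q_\alpha=1$ it never fires, and $\alpha$ stays constant. The global attractivity claimed in \cite[Thm.~3]{SVZ} therefore needs a different trigger. The closed loop \eqref{eq:loop} supplies one, with the same impulses and with $J=\max\{n|\alpha|/2,\sqrt{n^2x^2+y^2}\}$.
\end{remark}

\subsection{A lossless along-track law}
Lossless subsystems do not make the hierarchy of \cite{SVZ} fuel-optimal, and the full HCW model is not conservative, because $\alpha$ drifts. However, the five states $(r_z,v_z,x,y,\beta)$ do form a conservative system. They vanish exactly when the chaser is parked on the target's orbit. Take
\[
V=n^2r_z^2+v_z^2+n^2x^2+y^2+\tfrac49\beta^2 .
\]
With $z_1=-\beta/3$ and $z_2=(-nx+\ii y)/2$, the along-track thruster is elementary of type 3. The radial thruster changes $z_2$ by $\ii u_x/2$, so it is redundant and can be dropped. By Theorem~\ref{thm:main}, the laws
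\begin{equation}\label{eq:newlaw}
u_z=-\sat(v_z),\qquad u_y=-\sat\big(v_y+\tfrac74nr_x\big),
\end{equation}
with the trigger \eqref{eq:trigger}, globally stabilize these five states. They use at most $1/(1-\varepsilon)$ times the infimum over all three thrusters, which is
\[
J=\sqrt{n^2r_z^2+v_z^2}+\max\Big\{\tfrac13|\beta|,\ \tfrac12\sqrt{n^2x^2+y^2}\Big\}.
\]
The last term is the classical time-free in-plane cost \cite{Edelbaum}. The offset $\alpha$ is not regulated by \eqref{eq:newlaw}. From a parked state it is removed by the usual phasing maneuver: two opposite along-track impulses, $k$ orbits apart, with total fuel $n|\alpha|/(3\pi k)$.

As an example, take $n=0.0011$~rad/s, $\umax=0.2$~m/s and the initial state $(r_x,v_x,r_y,v_y)=(-60,0,1000,0)$ of \cite{SVZ}, in SI units. Then $J=0.132$~m/s. Fired at $t=0$ and $t=\pi/n$, the along-track law gives impulses of $0.1155$ and $0.0165$~m/s. It thus attains $J$, and it parks the chaser at $\alpha=1000+45\pi$~m. Phasing over one orbit brings the total to about $0.27$~m/s. The hierarchy of \cite{SVZ} spends $0.132$~m/s on $\beta$. The drift only increases $\alpha$ in the meantime, so the radial thruster needs at least $1000\,n/2=0.55$~m/s. Its total exceeds $0.68$~m/s for any firing times.

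\section{Conclusion}\label{sec:concl}
For conservative linear systems with free final time, we determined when impulses that minimize a quadratic Lyapunov function can be timed to approach the minimum fuel. Up to redundant thrusters, this happens exactly for orthogonal sums of four elementary blocks. The gain $1/N$ gives the same property for every system in the class, and is the largest gain that does.

The results concern infima, and we give no bound on the waiting time between impulses. The trigger also evaluates $J$, which is explicit in the cases treated above but is a convex program in general. Finite horizons, steerable thrusters and the exact loss for resonant modes are left for future work.

\end{document}
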